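# Lower Bounds for the Convexity of Non-homogeneous Quadratic Functions on Products of Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the geodesic convexity of quadratic functions on the product of $k$ copies of the $n$-dimensional hyperboloid. For homogeneous functions, convexity is described by a linear matrix inequality of size $O(k^2n^2)$. Once linear terms are allowed, no linear matrix inequality of any size describes it, provided that $k\ge2$ and $n\ge5$, or that $k\ge8$. For each fixed $n$ and growing $k$, every sufficient condition of this form that loses only a constant factor in the linear term has superpolynomial size. In the same regime, the largest admissible multiple of a linear term is NP-hard to approximate within any constant factor.

## 1 Introduction

Hyperbolic geometry has become a standard setting for hierarchical data. In the resulting optimization problems, the unknown is seldom a single point. An embedding of $k$ objects is a point of the product $(\mathbb H^n)^k$, see [13], and products also serve as target spaces, see [10]. In the hyperboloid model, this product consists of the matrices whose $k$ columns lie on the hyperboloid, so quadratic functions are defined on it. Weighted sums of the hyperbolic cosines of pairwise distances are examples.

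For $k=1$, Ferreira, Németh and Zhu characterized the convex homogeneous quadratic functions by a linear matrix inequality (LMI) in [7]. In [8], they showed that a linear term can destroy convexity, and they gave sufficient conditions of LMI type for non-homogeneous functions, see [8, Proposition 3.5 and Theorem 3.1]. They found this case harder than the homogeneous one and suggested extending the study to manifolds of matrices. The spherical counterpart was taken up in [4].

The aim of this paper is to show how far these results extend to $(\mathbb H^n)^k$. The homogeneous theory extends completely (Theorem 3.1). The non-homogeneous theory meets three obstructions, all caused by the linear term.

- For fixed $n$, with $k$ part of the input, it is NP-hard to approximate the largest admissible multiple of a linear term, even within a factor exponential in $k$ (Theorem 3.2).
- For fixed $n$, a sufficient LMI condition that loses only a constant factor in the linear term has size $k^{\Omega(\log k/\log\log k)}$ (Theorem 3.3).
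- If $k\ge2$ and $n\ge5$, or if $k\ge8$, then no LMI condition is both necessary and sufficient, even with auxiliary variables (Theorem 3.4).

The last two statements use no complexity assumption.

In Euclidean space, hardness of deciding global convexity of polynomials starts in degree four, see [1]. The closest hardness result known to us is that of Zheng, Sakos and Varvitsiotis [15], for general sums of exponentials. For $n=1$ our functions are such sums, but the instances in [15] come from quartic polynomials and use exponents that do not occur here. Theorem 3.3 rests on a theorem of Lee, Raghavendra and Steurer [12]. Theorem 3.4 uses the local sum-of-squares obstruction of Scheiderer [14], in the form developed by Fawzi [6]; see [3] for another approach to such results. Our contribution is the construction of convex quadratic functions to which these tools apply.

Section 1.1 fixes the notation and states the tools. Section 2 collects the geometry of the product. The results are proved in Sect. 3, and Sect. 4 contains final remarks.

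### 1.1 Notation and Basic Results

Let $J:=\operatorname{diag}(1,\dots,1,-1)\in\mathbb R^{(n+1)\times(n+1)}$, where $n\ge1$. The Lorentz cone is
$$\mathscr L:=\{x\in\mathbb R^{n+1}: x^\top Jx\le0,\ x_{n+1}\ge0\}.$$
A symmetric matrix $A$ is *$\partial\mathscr L$-copositive* if $x^\top Ax\ge0$ for all $x\in\partial\mathscr L$. A matrix $B$ is *Lorentz-positive* if $x^\top By\ge0$ for all $x,y\in\mathscr L$.

A *spectrahedral shadow of size $r$* is a set $\{x:\exists y,\ L(x,y)\succeq0\}$, where $L$ is an affine map into the symmetric $r\times r$ matrices. Its intersection with a linear subspace is a spectrahedral shadow of the same size in that subspace.

The first item below is Finsler's lemma, see [8, Corollary 1.1]. The second is Hildebrand's theorem [11].

**Lemma 1.1**

(i) *A symmetric matrix $A$ is $\partial\mathscr L$-copositive if and only if $A+\mu J\succeq0$ for some $\mu\in\mathbb R$.*

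(ii) *For $n\ge2$, the Lorentz-positive matrices form a spectrahedral shadow of size $n^2$.*

For $n=1$, Lorentz-positivity amounts to four linear inequalities.

We use two standard facts of real algebraic geometry, see [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a semialgebraic analytic manifold is analytic on a dense open subset. The next lemma is a version of the factorization theorem of [9], see also [6].

**Lemma 1.2** *Let $K\neq\emptyset$ be a spectrahedral shadow of size $r$, and let $(\phi_\zeta)_{\zeta\in Z}$ be linear functionals that are nonnegative on $K$. There is a space $\mathcal U$ of functions on $Z$, with $\dim\mathcal U\le(r+1)^2$, such that $\zeta\mapsto\phi_\zeta(x)$ is a sum of squares of elements of $\mathcal U$ for every $x\in K$. If $\zeta\mapsto\phi_\zeta$ is semialgebraic, then $\mathcal U$ can be chosen to consist of semialgebraic functions.*

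*Proof* Let $\mathcal N$ be the kernel of $L$ at a feasible point of maximal rank. Then $L$ annihilates $\mathcal N$ at every feasible point. Restrict $(x,y)$ to the affine subspace on which $L$ annihilates $\mathcal N$, and compress $L$ to $\mathcal N^\perp$. The resulting inequality $L'\succeq0$ has the same feasible set and is strictly feasible.

By semidefinite duality, there are $V_\zeta\succeq0$ and $c_\zeta\ge0$ such that $\phi_\zeta(x)=\operatorname{tr}(V_\zeta L'(x,y))+c_\zeta$ on that subspace. In the semialgebraic case, select them semialgebraically. At a feasible point,
$$\phi_\zeta(x)=\|L'(x,y)^{1/2}V_\zeta^{1/2}\|_F^2+c_\zeta .$$
Let $\mathcal U$ be spanned by $c_\zeta^{1/2}$ and the entries of $V_\zeta^{1/2}$. ∎

A *formula* $\mathcal F$ is a nonempty list of clauses, each a disjunction of three literals on distinct Boolean variables. Let $\nu_{\mathcal F}(s)$ be the fraction of its clauses violated by $s\in\{0,1\}^m$, and put $\delta(\mathcal F):=\min_s\nu_{\mathcal F}(s)$. Deciding whether $\delta(\mathcal F)=0$ is the NP-complete problem 3-SAT. The following statement is contained in [12, Theorem 1.5], applied with soundness $9/10$.

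**Lemma 1.3** *For each $\varepsilon>0$ there is $\kappa>0$ with the following property. If $m$ is large and $\mathcal U$ is a space of functions on $\{0,1\}^m$ with $\dim\mathcal U\le m^{\kappa\log m/\log\log m}$, then there is a formula with $\delta(\mathcal F)\ge1/10$ for which $\nu_{\mathcal F}-\varepsilon$ is not a sum of squares of elements of $\mathcal U$.*

## 2 Basic Results About Products of Hyperbolic Spaces

Put $\langle x,y\rangle:=x^\top Jy$ and
$$\mathbb H^n:=\{p\in\mathscr L:\langle p,p\rangle=-1\},\qquad T_p\mathbb H^n:=\{v:\langle p,v\rangle=0\}.$$
For $p,q\in\mathbb H^n$ we have $-\langle p,q\rangle\ge1$, with equality only if $p=q$.

A point of $(\mathbb H^n)^k$ is written $p=(p^1,\dots,p^k)$. A tangent vector $v=(v^1,\dots,v^k)$ has *speeds* $a_i:=\langle v^i,v^i\rangle^{1/2}$. Write $v^i=a_iu^i$ with $u^i$ a unit tangent vector. The geodesic with initial data $(p,v)$ is
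$$\gamma^i(t)=e^{a_it}x^i+e^{-a_it}y^i,\qquad x^i:=\tfrac12(p^i+u^i),\quad y^i:=\tfrac12(p^i-u^i),\tag{1}$$
and $x^i,y^i\in\partial\mathscr L$. We write $H_f(p,v):=(f\circ\gamma)''(0)$ for the Hessian form of $f$.

A *quadratic function* is $f=h+\ell$, where $h(p)=p^\top Ap$ with $A$ symmetric, and $\ell(p)=b^\top p$. Constants play no role, and we identify $f$ with $(A,b)$. Denote the blocks of $A$ and $b$ by $A_{ij}$ and $b_i$. Since $(\gamma^i)''=a_i^2\gamma^i$,
$$H_f(p,v)=2v^\top Av+\sum_{i,j}(a_i^2+a_j^2)(p^i)^\top A_{ij}p^j+\sum_ia_i^2\,b_i^\top p^i.\tag{2}$$

We will use the linear functions
$$\tau_i:=p^i_{n+1},\qquad \alpha_i:=p^i_{n+1}+p^i_1,\qquad \beta_i:=p^i_{n+1}-p^i_1,\qquad \sigma:=\sum_i\tau_i .$$
They are positive, and they satisfy $\tau_i\ge1$ and $\alpha_i\beta_i=1+\sum_{l=2}^n(p^i_l)^2\ge1$. Each of $\tau_i,\alpha_i,\beta_i$ is nonnegative on $\mathscr L$. Hence, by (1), its derivative along $\gamma$ has modulus at most $a_i$ times its value. In particular,
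$$H_{\tau_i^2}\ge2a_i^2\tau_i^2,\qquad H_{\alpha_i\beta_j}\ge(a_i-a_j)^2\alpha_i\beta_j.\tag{3}$$
It also follows that $\|p^i\|_2\le2\tau_i$ and $\|v^i\|_2\le2a_i\tau_i$. Put $\omega:=\sigma\sum_ia_i^2\tau_i$. For every quadratic $f$ and linear $\ell$, formula (2) now gives constants $C_f$ and $C_\ell$ such that
$$|H_f|\le C_f\,\omega,\qquad |H_\ell|\le C_\ell\,\omega/\sigma,\qquad H_{\sigma^2}\ge2\omega.\tag{4}$$

The *axis* of $\mathbb H^n$ is the geodesic $t\mapsto(\sinh t,0,\dots,0,\cosh t)$. If $p^i$ is the point of the axis with parameter $t_i$, then $\alpha_i=e^{t_i}$ and $\beta_i=e^{-t_i}$.

## 3 Hyperbolically Convex Quadratic Functions of Several Points

We first treat homogeneous functions and then turn to the linear term.

**Definition 3.1** A quadratic function $f$ on $(\mathbb H^n)^k$ is *hyperbolically convex* if it is convex along every geodesic, that is, if $H_f\ge0$. The cone of these functions is denoted by $\mathcal K_{n,k}$.

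The following theorem extends [7, Theorem 5.1] and [8, Corollary 3.2] to products.

**Theorem 3.1** *Let $f=h+\ell$ be a quadratic function. Consider the following statements:*

(i) *$f$ is hyperbolically convex.*

(ii) *Each $A_{ii}$ is $\partial\mathscr L$-copositive, and each $A_{ij}$ with $i\ne j$ is Lorentz-positive.*

(iii) *$h$ is hyperbolically convex.*

*Then* (i) ⟹ (ii) ⟺ (iii).

*Proof* Assume (i). If $a_i=1$ and all other speeds vanish, then (2) reads
$$H_f=2(v^i)^\top A_{ii}v^i+2(p^i)^\top A_{ii}p^i+2\sum_{j\ne i}(p^i)^\top A_{ij}p^j+b_i^\top p^i.\tag{5}$$
Given $0\ne x\in\partial\mathscr L$, let $y$ be the multiple of $-Jx$ with $\langle x,y\rangle=-1/2$. For $p^i=e^tx+e^{-t}y$ and $v^i=e^tx-e^{-t}y$, the right-hand side of (5) is $4e^{2t}x^\top A_{ii}x+O(e^t)$ as $t\to\infty$. Hence $x^\top A_{ii}x\ge0$.

Next, fix $p^i$ and $v^i$, and put $p^j=e^tx+e^{-t}y$. Letting $t\to\infty$ gives $(p^i)^\top A_{ij}x\ge0$. Both $\mathbb H^n$ and $\partial\mathscr L$ generate $\mathscr L$ as a closed convex cone, so (ii) holds.

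Assume (ii), and substitute (1) into $h$. The terms $(x^i)^\top A_{ii}y^i$ are constant in $t$. Every other term is a nonnegative multiple of an exponential. Thus (iii) holds. Finally, (iii) ⟹ (ii) is the first implication with $\ell=0$. ∎

**Corollary 3.1** *The homogeneous elements of $\mathcal K_{n,k}$ form a spectrahedral shadow of size $O(k^2n^2)$. For fixed $n$ and rational data, they can be recognized in polynomial time.*

*Proof* The first statement follows from Theorem 3.1 and Lemma 1.1. For fixed $n$, quantifier elimination turns each of the at most $k^2$ conditions in item (ii) into a fixed finite list of polynomial sign tests. ∎

We now introduce the simplest linear term that can destroy convexity, as in [8, Proposition 3.7]. For a homogeneous $h\in\mathcal K_{n,k}$, define
$$\lambda^*(h):=\sup\{\lambda\in\mathbb R: h-\lambda\tau_1\in\mathcal K_{n,k}\}.$$
For $k=1$, [8, Proposition 3.8] states that $\lambda^*(p^\top p)=4$. Note that $p^\top p=2\tau_1^2-1$ in that case. We will show that it is hard to decide whether further convex homogeneous terms raise this value.

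For a cyclic sequence $c=(i_1,\dots,i_r)$ of distinct factors, put
$$g_c:=\alpha_{i_1}\beta_{i_2}+\alpha_{i_2}\beta_{i_3}+\dots+\alpha_{i_r}\beta_{i_1}.$$
The next lemma shows that $g_c$ expresses a disjunction of equalities between speeds.

**Lemma 3.1** *For every $(p,v)$ there are cyclically consecutive entries $i,j$ of $c$ such that $(a_i-a_j)^2\le H_{g_c}(p,v)$.*

*Proof* The product of the terms of $g_c$ is $\prod_l\alpha_{i_l}\beta_{i_l}\ge1$. Hence some term $\alpha_i\beta_j$ is at least $1$ at $p$. Now apply (3) to all terms. ∎

Fix $m\ge3$. Label the first factor $\mathsf T$ and the second $\mathsf F$. Reserve one factor for each variable $s_1,\dots,s_m$, and twelve factors $C_1,\dots,C_{12}$ for each of the $8\binom m3$ possible clauses $C$. This uses at most $16m^3$ factors.

Associate to $C$ a cyclic word $w_1\cdots w_{12}$ by concatenating one block for each literal:
$$\mathsf T\,s_j\,\mathsf T\,\mathsf F\quad\text{for the literal } s_j,\qquad\qquad \mathsf T\,\mathsf F\,s_j\,\mathsf F\quad\text{for the literal }\neg s_j.$$
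Give $\mathsf T$ the value $1$ and $\mathsf F$ the value $0$. A block reads $1010$ exactly when its literal is false. Therefore, *an assignment satisfies $C$ if and only if two cyclically consecutive letters of the word have equal values*.

For a formula $\mathcal F$ with $|\mathcal F|$ clauses and a number $W>0$, define the homogeneous quadratic functions
$$G_C:=\tau_{\mathsf F}^2+g_{(C_1,\dots,C_{12})}+\sum_{l=1}^{12}g_{(C_l,w_l)},\qquad h_{\mathcal F,W}:=2\tau_1^2+\frac{14W^2}{|\mathcal F|}\sum_{C\in\mathcal F}G_C .$$

**Proposition 3.1** *Let $k\ge16m^3$. The following statements hold:*

(i) *The function $h_{\mathcal F,W}-\lambda\tau_1$ is hyperbolically convex whenever $\lambda\le4\max\{1,W\delta(\mathcal F)\}$.*

(ii) *Let $E$ be the span of $\tau_1$, $\tau_1^2$ and all $G_C$. For each $s\in\{0,1\}^m$ there is a linear functional $\phi_s$ on $E$, nonnegative on $E\cap\mathcal K_{n,k}$, such that for all $\mathcal F$, $W$ and $\lambda$,*
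$$\phi_s(h_{\mathcal F,W}-\lambda\tau_1)=4-\lambda+168\,W^2\nu_{\mathcal F}(s).\tag{6}$$

*Proof* Proof of item (i): We use threshold rounding, as in the classical treatment of minimum cuts. Fix $(p,v)$. For $\theta\in(0,a_1)$, give a factor the value $1$ if its speed exceeds $\theta$, and the value $0$ otherwise. This defines an assignment $s^\theta$, and $\mathsf T$ has the value $1$.

Fix a clause $C$. To each of the fourteen summands of $G_C$ we attach a closed interval. For $\tau_{\mathsf F}^2$ it is $[0,a_{\mathsf F}]$. For each other summand it is the interval between the two speeds given by Lemma 3.1. The squared length of each interval is at most the Hessian form of its summand. Hence their total length is at most $\sqrt{14H_{G_C}}$.

Suppose that $\theta$ lies in none of these intervals. Then $\mathsf F$ has the value $0$, each $C_l$ has the same value as $w_l$, and two cyclically consecutive $C_l$ have equal values. Thus $s^\theta$ satisfies $C$. Averaging over the clauses and using the concavity of the square root, we obtain
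$$\delta(\mathcal F)\,a_1\le\int_0^{a_1}\nu_{\mathcal F}(s^\theta)\,d\theta\le\Big(\frac{14}{|\mathcal F|}\sum_{C\in\mathcal F}H_{G_C}\Big)^{1/2}.$$
Together with (3), this gives
$$H_{h_{\mathcal F,W}-\lambda\tau_1}\ge a_1^2\big(4\tau_1^2-\lambda\tau_1+W^2\delta(\mathcal F)^2\big).$$
If $\lambda\le4$, the bracket is nonnegative because $\tau_1\ge1$. If $\lambda\le4W\delta(\mathcal F)$, it is at least $(2\tau_1-W\delta(\mathcal F))^2$.

Proof of item (ii): Given $s$ and $R>0$, let all points move forward along the axis. The speeds of $\mathsf T$, $\mathsf F$ and the variables are their Boolean values. Each $C_l$ has the speed of $w_l$, and unused factors are at rest.

All points start at parameter $0$, except those belonging to clauses satisfied by $s$. For such a clause, shift the cyclic numbering of its twelve factors so that the last and the first have equal speeds. Start them at $R,2R,\dots,12R$, in this order.

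For this motion, $H_{\alpha_i\beta_j}=(a_i-a_j)^2e^{t_i-t_j}$. The summands $\tau_{\mathsf F}^2$ and $g_{(C_l,w_l)}$ contribute zero. Hence $H_{G_C}=12$ if $s$ violates $C$, and $0\le H_{G_C}\le11e^{-R}$ otherwise. Moreover, $H_{\tau_1}=1$ and $H_{\tau_1^2}=2$. Thus $\phi_s(f):=\lim_{R\to\infty}H_f$ exists for every $f\in E$ and has the required properties. ∎

The first two lower bounds follow from this proposition.

**Theorem 3.2** *Fix integers $n,d\ge1$. Given $k$ and a homogeneous $h\in\mathcal K_{n,k}$ with integer coefficients written in binary, it is NP-hard to distinguish between*
$$\lambda^*(h)=4\qquad\text{and}\qquad\lambda^*(h)\ge4\cdot2^{k^d}.$$
*Moreover, with $k$ part of the input, deciding membership in $\mathcal K_{n,k}$ is strongly co-NP-hard.*

*Proof* Given a formula $\mathcal F$ in $m$ variables, take $k=16m^3$, $W=2^{k^d}|\mathcal F|$ and $h=h_{\mathcal F,W}$. This function has integer coefficients and can be written down in polynomial time. By item (i) of Proposition 3.1, it is hyperbolically convex and $\lambda^*(h)\ge4$.

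If $\mathcal F$ is satisfiable, then (6) gives $\lambda^*(h)=4$. Otherwise $\delta(\mathcal F)\ge1/|\mathcal F|$, and item (i) gives $\lambda^*(h)\ge4\cdot2^{k^d}$.

For the second statement, take $W=2|\mathcal F|$. Then $h_{\mathcal F,W}-5\tau_1$ has polynomially bounded coefficients, and it is hyperbolically convex if and only if $\mathcal F$ is unsatisfiable. ∎

**Theorem 3.3** *Fix $n\ge1$ and $N\ge1$. There is $c>0$ such that the following holds for all large $k$. Let $K\subseteq\mathcal K_{n,k}$ be a spectrahedral shadow that contains $h+\ell/N$ whenever $h+\ell\in\mathcal K_{n,k}$. Then its size is at least $k^{c\log k/\log\log k}$.*

*Proof* Let $r$ be the size of $K$. Put $m=\lfloor(k/16)^{1/3}\rfloor$ and $W=20N$. If $\delta(\mathcal F)\ge1/10$, then $h_{\mathcal F,W}-8N\tau_1$ is hyperbolically convex by Proposition 3.1. Hence $h_{\mathcal F,W}-8\tau_1\in K\cap E$. By (6),
$$\phi_s(h_{\mathcal F,W}-8\tau_1)=168W^2\big(\nu_{\mathcal F}(s)-\varepsilon\big),\qquad\varepsilon:=\frac1{42W^2}.$$
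Apply Lemma 1.2 to $K\cap E$ and the functionals $\phi_s$. All these functions $\nu_{\mathcal F}-\varepsilon$ are then sums of squares from a single space of dimension at most $(r+1)^2$. Lemma 1.3 gives $(r+1)^2>m^{\kappa\log m/\log\log m}$, and the result follows. ∎

Next we show that exact descriptions fail already for a bounded number of factors. We need a nonnegative quartic that is not a sum of squares and has a special shape. For $\xi\in\mathbb R^3$ and $\eta\in\mathbb R^2$, define the *quadratic* polynomial
$$\Phi(\xi,\eta):=(\eta_2-2\eta_1+24\xi_1-37)^2+4(\xi_2+6\xi_1-2\eta_1)^2+4\eta_1(1-\eta_1).\tag{7}$$
The proof below uses the classical method of evaluating the squares at the zeros, see [5].

**Lemma 3.2** *The polynomial $P(x,y,z):=\Phi(x,y,z,x^2,y^2+z^2)$ is nonnegative on $\mathbb R^3$, but it is not a sum of squares of polynomials.*

*Proof* Put $w:=2(x-3)$, $X:=y^2-w^2+1$ and $Y:=xy-w$. With $\mu:=1-x^2$, we have
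$$(X+z^2)^2-4\mu z^2=(X+z^2-2\mu)^2+4\mu X-4\mu^2,\qquad Y^2+\mu X-\mu^2=(y-xw)^2+\mu x^2.$$
Comparing with (7), we obtain
$$P=(X+z^2)^2+4Y^2+4(x^2-1)z^2.\tag{8}$$
Thus $P\ge0$, by (7) when $|x|\le1$ and by (8) when $|x|\ge1$.

The polynomial $w^2(x^2-1)-x^2$ takes the values $296,-36,8,-9,44$ at $x=-2,0,2,3,4$. Hence it has four distinct nonzero real roots. Setting $y=w/x$ gives four common zeros of $X$ and $Y$. They lie on the hyperbola $X=0$, so no three are collinear. Consequently, $X$ and $Y$ span the polynomials of degree at most two in $(x,y)$ that vanish at these points.

Suppose that $P=\sum_jq_j^2$. Each $q_j$ has degree at most two and vanishes at the zeros of $P$. By (8), these include the four points above with $z=0$. Therefore
$$q_j=c_jX+2d_jY+e_jz^2+z\,l_j(x,y),$$
with $l_j$ affine. Setting $z=0$ and using the linear independence of $X^2$, $XY$ and $Y^2$, we see that the vectors $c=(c_j)$ and $d=(d_j)$ are orthonormal.

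By (7), $P$ also vanishes at $(0,0,\pm\sqrt{37})$, where $X=-35$ and $Y=6$. Hence $37e=35c-12d$. Comparing the coefficients of $z^2$ in (8) now yields
$$\sum_jl_j^2=2X+4(x^2-1)-\frac{70X-48Y}{37}=\frac4{37}\big(y^2+12xy+33x^2\big).$$
The right-hand side is negative at $(x,y)=(1,-6)$, a contradiction. ∎

To realize $P$ as a limit of Hessian forms of convex functions, we introduce the following notion. Let $\mathcal T$ be the set of pairs $\zeta=(p,v)$ with $\max_ia_i=1$.

**Definition 3.2** A compact set $Z\subset\mathcal T$ is a *contact set* if, for every quadratic $f$ with $H_f>0$ on $Z$, there is $\tilde f\in\mathcal K_{n,k}$ with $H_{\tilde f}=H_f$ on $Z$.

**Lemma 3.3** *The following statements hold:*

(i) *Let $g,h\in\mathcal K_{n,k}$, let $\ell$ be linear, and put $f_0:=\sigma^2+h+\ell$. If $H_{f_0}\ge0$ wherever $H_g=0$, then $\{\zeta\in\mathcal T:H_g=H_{f_0}=0\}$ is a contact set.*

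(ii) *If $Z$ is a contact set and $f_1$ is a quadratic function with $H_{f_1}\ge0$ on $Z$, then $\{\zeta\in Z:H_{f_1}=0\}$ is a contact set.*

*Proof* We use an elementary fact. If $F$ and $G\ge0$ are continuous on a compact set, and $F>0$ on the zero set of $G$, then $F+MG>0$ for all large $M$. Item (ii) follows at once.

For item (i), the estimates (4) give $R$ such that $H_{f_0}\ge\omega>0$ on $\mathcal T\cap\{\sigma\ge R\}$. The set $\mathcal T_R:=\mathcal T\cap\{\sigma\le R\}$ is compact, so the set $Z$ in question is compact.

Let $H_f>0$ on $Z$. For large $M$, the form $H_{f+Mf_0}$ is positive on $\mathcal T\setminus\mathcal T_R$ by (4), and on $\mathcal T_R\cap\{H_g=0\}$ by the elementary fact. Applying this fact once more on $\mathcal T_R$, we find $M'>0$ such that $\tilde f:=f+Mf_0+M'g$ has a positive Hessian form on all of $\mathcal T$. Clearly $H_{\tilde f}=H_f$ on $Z$. ∎

The next proposition adapts the obstruction of [14, 6] to our setting.

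**Proposition 3.2** *Let $Z\subset\mathcal T$ be a nonempty semialgebraic analytic manifold. Suppose that each point $\zeta_0$ of a dense subset of $Z$ lies in a contact set $\Gamma\subseteq Z$ carrying continuous maps $\xi:\Gamma\to\mathbb R^3$ and $\eta:\Gamma\to\mathbb R^2$ that vanish at $\zeta_0$ and satisfy:*

(a) *Every polynomial of degree at most two in $(\xi,\eta)$ equals $H_f|_\Gamma$ for some quadratic $f$.*

(b) *$\eta_1,\eta_2\ge0$ and $|\eta_1-\xi_1^2|+|\eta_2-\xi_2^2-\xi_3^2|\le2(\eta_1+\eta_2)^2$.*

(c) *There is an analytic map $\psi$ from a ball around $0\in\mathbb R^3$ into $\Gamma$ with $\psi(0)=\zeta_0$ and $\xi(\psi(x))=x$.*

*Then $\mathcal K_{n,k}$ is not a spectrahedral shadow.*

*Proof* Suppose that it is one, and apply Lemma 1.2 to the functionals $f\mapsto H_f(\zeta)$, $\zeta\in Z$. The resulting space $\mathcal U$ is finite-dimensional and consists of semialgebraic functions. Hence we can choose $\zeta_0$ as in the statement such that all elements of $\mathcal U$ are analytic near $\zeta_0$. On the corresponding set $\Gamma$, define
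$$\varphi_\varepsilon:=\Phi(\tilde\xi,\tilde\eta)+\varepsilon,\qquad \tilde\xi:=\xi/\varepsilon,\qquad\tilde\eta:=\eta/\varepsilon^2 .$$

First we show that $\varphi_\varepsilon>0$ for small $\varepsilon>0$. Put $\rho:=\tilde\eta_1+\tilde\eta_2$. By (b) and compactness, $\|\tilde\xi\|_2^2\le C\rho$, with $C$ independent of $\varepsilon$. Thus (7) gives
$$\Phi(\tilde\xi,\tilde\eta)=(\tilde\eta_2-2\tilde\eta_1)^2+12\tilde\eta_1^2+O(1+\rho^{3/2}).$$
This is positive for $\rho\ge\rho_0$, where $\rho_0$ is independent of $\varepsilon$. For $\rho\le\rho_0$, the point $(\tilde\xi,\tilde\eta)$ stays in a fixed bounded set, and (b) gives $\Phi(\tilde\xi,\tilde\eta)=P(\tilde\xi)+O(\varepsilon^2)$. Since $P\ge0$, the claim follows.

By (a) and Definition 3.2, $\varphi_\varepsilon=H_{\tilde f}|_\Gamma$ for some $\tilde f\in\mathcal K_{n,k}$. Hence, on a fixed small ball around $0$, the function $\varphi_\varepsilon\circ\psi$ is a sum of squares from the space $\{u\circ\psi:u\in\mathcal U\}$ of analytic functions.

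Choose a basis $(u_j)$ of this space adapted to its filtration by order of vanishing at $0$. The lowest-order Taylor forms $u_j^0$, of degrees $d_j$, are then linearly independent. The functions $u_j^\varepsilon(x):=\varepsilon^{-d_j}u_j(\varepsilon x)$ converge to $u_j^0$ uniformly on the unit ball. For suitable matrices $S_\varepsilon\succeq0$,
$$\varphi_\varepsilon(\psi(\varepsilon x))=u^\varepsilon(x)^\top S_\varepsilon\,u^\varepsilon(x).\tag{9}$$

Since $\eta(\psi(x))\to0$ as $x\to0$, item (b) gives $\eta(\psi(x))=(x_1^2,\,x_2^2+x_3^2)+O(\|x\|_2^4)$. Thus the left-hand side of (9) converges to $P$ uniformly on the unit ball. Integrate (9) over this ball. The matrices $\int u^\varepsilon(u^\varepsilon)^\top$ have a positive definite limit, so the matrices $S_\varepsilon$ are bounded. Passing to a subsequence, we obtain $P=(u^0)^\top Su^0$ with $S\succeq0$. This contradicts Lemma 3.2. ∎

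We can now prove the last lower bound.

**Theorem 3.4** *The cone $\mathcal K_{n,k}$ is not a spectrahedral shadow in either of the following cases:*

(i) *$k\ge2$ and $n\ge5$.*

(ii) *$k\ge8$ and $n\ge1$.*

*Proof* The functions that do not depend on the last factor exhibit $\mathcal K_{n,k-1}$ as a linear section of $\mathcal K_{n,k}$. Hence it suffices to take $k=2$ in item (i) and $k=8$ in item (ii).

Proof of item (i): Denote the two points by $p,q$ and their velocities by $v,w$. A bar denotes the first $n$ coordinates, and $\tau:=p_{n+1}$. Define
$$B:=\sqrt2\,\tau q_{n+1}-\bar p^\top\bar q,\qquad g:=q_{n+1}^2,\qquad f_0:=\tau^2+q_{n+1}^2+4\sqrt3\,B-8\sqrt2\,\tau .$$
Then $f_0=\sigma^2+h-8\sqrt2\,\tau$, where $h=(4\sqrt6-2)\tau q_{n+1}-4\sqrt3\,\bar p^\top\bar q$. Since $4\sqrt6-2>4\sqrt3$, Theorem 3.1 shows that $h$ is hyperbolically convex. So is $g$, and $H_g=0$ if and only if $w=0$. On this part of $\mathcal T$, formula (5) gives
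$$H_{f_0}=2v_{n+1}^2+2(\tau-\sqrt2)^2+4\big(\sqrt3\,B-\sqrt2\,\tau-1\big).$$

The point $q':=(\bar p,\sqrt2\tau)/\sqrt{\tau^2+1}$ lies in $\mathbb H^n$, and $B=-\sqrt{\tau^2+1}\,\langle q',q\rangle$. By the Cauchy inequality,
$$\sqrt3\,B\ge\sqrt3\sqrt{\tau^2+1}\ge\sqrt2\,\tau+1,$$
with equality throughout if and only if $q=q'$ and $\tau=\sqrt2$. By Lemma 3.3, the points
$$p=(x,\sqrt2),\qquad q=(x,2)/\sqrt3,\qquad v=(u,0),\qquad w=0,$$
with $x,u\in\mathbb R^n$ orthonormal, form a contact set $Z$. It is a Stiefel manifold.

Let $Q$ be symmetric. By (5), the Hessian forms of $\sqrt3\,\bar p^\top Q\bar q$ and $\frac12\bar p^\top Q\bar p$ restrict on $Z$ to $x^\top Qx$ and $u^\top Qu+x^\top Qx$, respectively. Linear functions of $p$ give all affine functions of $x$. Thus every sum of a quadratic form in $u$ and a polynomial of degree at most two in $x$ is the restriction of a Hessian form.

Fix any $\zeta_0\in Z$. Choose orthonormal coordinates in which $\zeta_0$ is $(x,u)=(e^5,e^1)$, where the $e^j$ are the canonical unit vectors. Apply item (ii) of Lemma 3.3 to the function $\sum_{j\ge3}u_j^2+\sum_{j\ge6}x_j^2$. On its zero set, $x^\top u=0$ implies $(x_1,x_2)=r(u_2,-u_1)$ for some real $r$. Hence, on this set,
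$$u_2^2+x_1^2+x_2^2-2x_1=(r-u_2)^2\ge0.$$
A second application of item (ii) gives a contact set $\Gamma\ni\zeta_0$, defined by $r=u_2$. On $\Gamma$ we have
$$x_1^2+x_2^2=x_1,\qquad x_3^2+x_4^2+x_5^2=1-x_1 .$$

Put $\xi:=(x_2,x_3,x_4)$, $\eta_1:=x_1$ and $\eta_2:=2-2x_5-x_1$. These functions vanish at $\zeta_0$ and are affine in $x$, so (a) of Proposition 3.2 holds. Item (b) follows from
$$\eta_1-\xi_1^2=\eta_1^2,\qquad\eta_2-\xi_2^2-\xi_3^2=(1-x_5)^2=\tfrac14(\eta_1+\eta_2)^2.$$
For (c), put $\vartheta:=-\frac12\arcsin(2\xi_1)$ and take
$$(u_1,u_2)=(\cos\vartheta,\sin\vartheta),\qquad x_1=\sin^2\vartheta,\qquad x_5=(\cos^2\vartheta-\xi_2^2-\xi_3^2)^{1/2}.$$
Proposition 3.2 now proves item (i).

Proof of item (ii): Let $g:=\sum_{i,j=1}^8\alpha_i\beta_j$. Each term is hyperbolically convex by (3). Suppose that $H_g=0$ at a point of $\mathcal T$. By (3), all speeds equal $1$. The terms $\alpha_i\beta_i=1+\sum_{l=2}^n(p_l^i)^2$ then force all points to move along the axis. The terms with $i\ne j$ force a common direction. Conversely, $g$ is constant along such a motion.

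Thus $\mathcal T\cap\{H_g=0\}$ consists of two copies of $\mathbb R^8$, with coordinates $t_1,\dots,t_8$. On this set,
$$H_{\alpha_i}=e^{t_i},\quad H_{\beta_i}=e^{-t_i},\quad H_{\alpha_i\alpha_j}=4e^{t_i+t_j},\quad H_{\beta_i\beta_j}=4e^{-t_i-t_j},\quad H_{\alpha_i\beta_j}=0.\tag{10}$$
Define
$$f_0:=\sigma^2+\frac{81}{16}\sum_{j=1}^4(\alpha_j\alpha_{j+4}+\beta_j\beta_{j+4})-36\,\sigma .$$
The middle term is hyperbolically convex by Theorem 3.1. Since $\sigma=\frac12\sum_i(\alpha_i+\beta_i)$, the equalities (10) give
$$H_{f_0}=\Big(\sum_{i=1}^8e^{t_i}-9\Big)^2+\Big(\sum_{i=1}^8e^{-t_i}-9\Big)^2+\frac{81}2\sum_{j=1}^4\big(\cosh(t_j+t_{j+4})-1\big).$$
By Lemma 3.3, the equations
$$t_{j+4}=-t_j\quad(1\le j\le4),\qquad\sum_{j=1}^4\cosh t_j=\frac92$$
define a contact set $Z$. It is a three-dimensional analytic manifold, semialgebraic in $(p,v)$. By (10) and $\sum_ie^{t_i}=9$, every polynomial of degree at most two in $e^{\pm t_1},\dots,e^{\pm t_4}$ is the restriction to $Z$ of a Hessian form.

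Let $\zeta_0\in Z$ have coordinates $t^0$ with $t_4^0\ne0$. Such points are dense in $Z$. Take $\Gamma:=Z$, and for $j=1,2,3$ put
$$\xi_j:=\sinh(t_j-t_j^0),\qquad\rho_j:=2\cosh(t_j-t_j^0)-2 .$$
Let $\eta:=(\rho_1,\rho_2+\rho_3)$. These functions vanish at $\zeta_0$ and are affine in the $e^{\pm t_j}$, which gives (a). Item (b) follows from $\xi_j^2=\rho_j+\rho_j^2/4$. Since $t_4^0\neq0$, the map $\xi$ is an analytic chart of $Z$ near $\zeta_0$, which gives (c). Proposition 3.2 completes the proof. ∎

## 4 Final Remarks

The non-homogeneous case was observed in [8] to require more effort than the homogeneous one. On products of hyperboloids, this difference is a provable separation. Corollary 3.1 gives a small exact description without linear terms, while Theorems 3.2–3.4 limit both exact and approximate descriptions with them. In Theorems 3.2 and 3.3, a linear term in one coordinate of one factor is enough.

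All our lower bounds require at least two factors, and we make no claim about $\mathcal K_{n,1}$. Theorem 3.4 also leaves undecided the cases with $n\le4$ and $2\le k\le7$, including the product of two hyperbolic planes. It would be interesting to settle these cases, and to know whether the bound in Theorem 3.3 can be made exponential in a power of $k$.
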